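# Bounded Potentials Split Blurred Edges in One-Dimensional Half-Quadratic Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Half-quadratic algorithms introduce discontinuities through a map of weights that sharpens at every step. We ask what this map sharpens to. We study the algorithm ARTUR, started from zero, for denoising on an interval, with nonconvex potentials whose derivative first rises and then decays to zero. If the potential is bounded and the data are continuous with bounded variation, we show that a limit of ARTUR can jump only to or from the value of the data. For strictly increasing data, it follows that either the limit is continuously differentiable or uncountably many points are marked as edges infinitely often. We then consider a sufficiently high and narrow blurred step. With the Geman–McClure potential and a generic $C^1$ blur profile, ARTUR converges and its edges form a Cantor set. With the unbounded, nonconvex generalized Charbonnier potentials, the same data yield exactly one edge. On finite grids, the number of marked links tends to infinity with the resolution in the first case, and the marked links collapse to a point in the second.**

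## I. Introduction

Edge-preserving regularization models an image as smooth regions separated by sharp edges. Charbonnier, Blanc-Féraud, Aubert, and Barlaud [1] gave conditions on a potential for this purpose, together with the half-quadratic algorithm ARTUR. They observed that its auxiliary variable starts as a coarse map of the discontinuities and sharpens along the iterations. They also showed that a potential can preserve edges without the finite asymptote required by Geman and Reynolds [2].

These two observations suggest a question: "If the data contain one blurred edge, does the discontinuity map sharpen to one point, and does the asymptote matter?" On a fixed grid, the pixel size stops the sharpening. We therefore ask the question on an interval, and return to grids afterwards.

Existing theory does not answer it. The convergence results that we know in function spaces concern convex energies [3]–[5]. For nonconvex energies, convergence [6], [7] and the structure of local minimizers [8] have been studied on a fixed grid. On an interval, the nonconvex energy has infimum zero and in general no minimizer [9], [10]. The closest results are those of Gobbino and Picenni [11] and Picenni [12] for the logarithmic potential. They show that *global minimizers* of regularized or discretized energies converge to the data, through staircases whose steps all shrink to zero. They do not describe what an algorithm computes. Each step of ARTUR is nevertheless well posed on an interval, and we will see that the iteration can select a nontrivial limit.

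Our first contribution concerns bounded potentials with a unimodal derivative. For continuous data of bounded variation, no jump of a limit of ARTUR can straddle the data. For strictly increasing data, this rules out convergence with a finite, nonempty set of edges.

Our second contribution identifies the limit for a high and narrow blurred step. We use a family of potentials that contains three of the four examples of [1]. The unbounded members with power growth below one give a single edge. The bounded members give a Cantor set of edges when the blur profile is generic. Thus the asymptote is not merely unnecessary: in this setting it destroys the piecewise smooth structure that the regularization is meant to produce. Our third contribution transfers this alternative to fine grids, uniformly in the number of steps.

Section II fixes the setting, Section III treats bounded potentials, Section IV blurred steps, and Section V grids. Section VI lists what remains open. The proofs are in the appendices.

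## II. ARTUR on an Interval

### A. Potentials

The data $p$ are a function on $[0,1]$ with finite total variation $V$. The energy is

$$J(f)=\int_0^1 (f-p)^2+\varphi(f')\,dx, \tag{1}$$

where the two parameters of [1] have been absorbed into $\varphi$ and the unit of intensity. We write

$$b(t)=\frac{\varphi'(t)}{2t},\qquad r(t)=\frac1{b(t)},\qquad \sigma(t)=t\,b(t).$$

Throughout, we assume the following.

a) $\varphi$ is even and $C^1$, with $\varphi(0)=0$.

b) $b$ is continuous, positive, and strictly decreasing on $[0,\infty)$.

c) For some $\tau>0$, $\sigma$ is strictly increasing on $[0,\tau]$ and strictly decreasing to $0$ on $[\tau,\infty)$.

These imply conditions (12a)–(12g) of [1]. We put $\bar\sigma=\sigma(\tau)$, and $\sigma^{-1}$ denotes the inverse of $\sigma$ on $[0,\tau]$. Note that $\sigma^{-1}(s)\le r(\tau)s$.

Our main examples are the potentials $\varphi_\alpha$ with

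$$b(t)=\lambda^2(1+t^2)^{-\alpha/2}. \tag{2}$$

This is the family of [13]. Conditions a)–c) hold for $\alpha>1$, with $\tau=(\alpha-1)^{-1/2}$, and $\varphi_\alpha$ is bounded exactly when $\alpha>2$.

**TABLE I.** Members of the family (2)

| $\alpha$ | $\varphi_\alpha(t)/\lambda^2$ | Name |
|---|---|---|
| $1$ | $2\sqrt{1+t^2}-2$ | $\varphi_{HS}$ (convex, not treated) |
| $1<\alpha<2$ | $\frac{2}{2-\alpha}[(1+t^2)^{1-\alpha/2}-1]$ | generalized Charbonnier [14] |
| $2$ | $\log(1+t^2)$ | Hebert–Leahy, $\varphi_{HL}$ |
| $4$ | $t^2/(1+t^2)$ | Geman–McClure, $\varphi_{GM}$ |

### B. The Algorithm

ARTUR starts from $f_0=0$. Given $f_n$, it sets $b_{n+1}=b(f_n')$ and takes for $f_{n+1}$ the minimizer in $H^1$ of $\int (f-p)^2+b_{n+1}f'^2$. We introduce the gradient and the *flux*

$$u_n=f_n',\qquad v_n(x)=\int_0^x(f_n-p).$$

The normal equations read

$$u_{n+1}=r(u_n)\,v_{n+1},\qquad v_{n+1}(0)=v_{n+1}(1)=0. \tag{3}$$

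In particular, each $u_n$ is continuous.

The flux solves $-v_{n+1}''+r(u_n)v_{n+1}=p'$. The Green function $G$ of this problem is positive and satisfies $\int r(u_n(x))G(x,y)\,dx\le1$. Together with the maximum principle for $f_n$, this gives, for $n\ge1$,

$$\inf p\le f_n\le\sup p,\qquad |v_n'|\le V,\qquad \int_0^1|u_n|\le V. \tag{4}$$

Hence $(f_n)$ is relatively compact in $L^2$, and $(v_n)$ in $C[0,1]$. If $p$ is nondecreasing and nonconstant, then $u_n$ and $v_n$ are positive on $(0,1)$ for $n\ge1$.

The half-quadratic representation [1, Theorem 1] gives

$$J(f_n)-J(f_{n+1})\ge\|f_{n+1}-f_n\|_2^2+\int b(u_n)(u_{n+1}-u_n)^2 .$$

By (3), the last integral equals $\int r(u_n)(v_{n+1}-\sigma(u_n))^2$. Therefore

$$\|v_{n+1}-v_n\|_\infty\to0,\qquad \|v_{n+1}-\sigma(u_n)\|_2\to0. \tag{5}$$

### C. Edge Sets

A point $x$ is *marked* at step $n$ if $|u_n(x)|>\tau$, that is, if the gradient lies in the concave part of $\varphi$. We define

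$$S=\{x:\ x\text{ is marked at infinitely many steps}\},\qquad K=\{x:\ b_n(x)\to0\}.$$

The set $K\subset S$ is the limit of the discontinuity maps.

We call $f$ a *segmentation along $K$* if $K$ is a compact null subset of $(0,1)$ and the following holds on each component of $(0,1)\setminus K$. The function $f$ is $C^1$ up to the endpoints, with

$$|f'|\le\tau,\qquad f-p=(\sigma(f'))',\qquad f'=0\text{ at both endpoints}.$$

## III. Bounded Potentials

### A. A Jump Cannot Straddle the Data

For $s\ge0$, let $\gamma(s)=\sup\{t\ge0:\sigma(t)>s\}$, with $\sup\emptyset=0$. This function is nonincreasing, it is finite for $s>0$, and

$$\int_0^\infty\gamma=\tau\bar\sigma+\tfrac12\,[\varphi(\infty)-\varphi(\tau)].$$

Thus *$\gamma$ is integrable if and only if $\varphi$ is bounded*. Moreover, for every $\beta>0$,

$$|u_n|\le\beta|u_{n+1}|+\gamma(\beta|v_{n+1}|). \tag{6}$$

Indeed, if $\sigma(|u_n|)>\beta|v_{n+1}|$, the second term alone bounds $|u_n|$. Otherwise $|u_n|=\sigma(|u_n|)r(u_n)\le\beta|u_{n+1}|$ by (3). Inequality (6) leads to the following result, proved in Appendix A.

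*Theorem 1:* Let $\varphi$ be bounded, and let $p$ be continuous and of bounded variation. Suppose that $f_n\to f$ in $L^2$. Then, at every jump point $x_0\in(0,1)$ of $f$,

$$f(x_0-)=p(x_0)\quad\text{or}\quad f(x_0+)=p(x_0).$$

The mechanism is simple. Where $f_n$ is very steep, the weight is so small that $f_{n+1}$ copies the data. A thin transition is then replaced by two transitions with a piece of the data between them, and later steps push the two apart.

### B. Increasing Data

The next theorem gives convergence although $J$ has in general no minimizer. Its proof is in Appendix B.

*Theorem 2:* Let $p$ be continuous and strictly increasing. Suppose that $S$ is null and meager.

1) The sequence $f_n$ converges in $L^2$ to a segmentation $f$ along $K$.

2) The function $f$ jumps at every point of $K$ that is an endpoint of a component of $(0,1)\setminus K$. At an isolated point of $K$, we have $f(x-)<p(x)<f(x+)$.

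3) If $\varphi$ is bounded, then $K$ is either empty or a Cantor set.

A countable set is null and meager, and contains no Cantor set. We obtain a statement with no hypothesis on the behavior of the iterates.

*Corollary:* Let $\varphi$ be bounded, and let $p$ be continuous and strictly increasing. Then either ARTUR converges to a $C^1$ function, or $S$ is uncountable.

## IV. Reconstruction of a Blurred Step

### A. The Data

A *profile* is a function $\Theta\in C^1(\mathbb R)$ with $\Theta'>0$, $\Theta(-\infty)=0$, and $\Theta(+\infty)=1$. We take

$$p(x)=h\,\Theta\!\left(\frac{x-\xi}{\varepsilon}\right),\qquad 0<\xi<1,\qquad h>\frac{\bar\sigma}{\xi(1-\xi)}+\frac\tau2. \tag{7}$$

The bound on $h$ ensures that the step is too high to be smoothed out.

We call the profile *generic* if $\Theta'$ is Lipschitz on no set of positive measure. This is the typical behavior of a continuous function, by a classical category argument. On a compact interval, the continuous functions that are $k$-Lipschitz on some closed set of measure at least $1/k$ form a closed set. That set is nowhere dense, since it contains no piecewise linear function whose slopes all exceed $k$ in modulus.

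### B. One Edge or a Cantor Set

*Theorem 3:* Fix $\varphi$, $\Theta$, $\xi$, and $h$ as in (7). The following holds for all sufficiently small $\varepsilon>0$.

1) If $\varphi$ is bounded, then $S$ is uncountable.

2) If $\varphi=\varphi_\alpha$ with $\alpha>2$, and $\Theta$ is generic, then ARTUR converges to a segmentation along a Cantor set $K$ of measure zero. The limit has infinitely many jumps.

3) If $\varphi=\varphi_\alpha$ with $1<\alpha<2$, then $S=K=\{x_*\}$, with $x_*=\xi+O(\varepsilon)$. ARTUR converges to a segmentation with exactly one jump.

The three parts are proved in Appendices C, D, and E.

### C. Remarks

First, the Cantor set is not inherited from the irregularity of $\Theta'$. Part 3) holds for the same data, and part 1) holds even for a Gaussian blur. Genericity serves only to exclude that the gradient remains in the concave part of $\varphi$ on a set of positive measure.

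Second, the two alternatives are separated by the existence of the asymptote, not by convexity. All the potentials in Theorem 3 are nonconvex.

Third, the division of gradients into a stable and an unstable phase is familiar from viscous forward-backward diffusion [15]. The series in Appendices D and E are of the kind used for transversality in one-dimensional dynamics, with the position $x$ as the parameter.

## V. Finite Grids

Divide $[0,1]$ into $N$ pixels, and let $p_i$ be the mean of $p$ on pixel $i$. The discrete energy is

$$J_N(f)=\frac1N\sum_{i=1}^N(f_i-p_i)^2+\frac1N\sum_{i=1}^{N-1}\varphi\big(N(f_{i+1}-f_i)\big).$$

ARTUR for $J_N$ is the algorithm of [1] for denoising an image with identical rows, using horizontal and vertical cliques and a scale parameter proportional to the pixel size. The link at $i/N$ is marked if $N|f_{i+1}-f_i|>\tau$.

*Theorem 4:* Assume the setting of part 2) or 3) of Theorem 3, with $\varepsilon$ small and fixed. Let $U$ be an open interval that meets $K$, and let $W$ be an open set that contains $S$. There are $N_0$, $n_0$, and $c>0$ such that, for all $N\ge N_0$ and all steps $n\ge n_0$:

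- every marked link lies in $W$;
- the differences across the marked links in $U$ add up to at least $c$.

The proof is in Appendix F. For $\alpha>2$, we can choose arbitrarily many disjoint intervals $U$. Hence the number of marked links tends to infinity as $n,N\to\infty$ in any manner. For $1<\alpha<2$, the marked links collapse to $x_*$. The splitting is therefore a property of the discrete algorithm as well.

## VI. Conclusion

We have asked what the discontinuity maps of ARTUR converge to in one-dimensional denoising. For a high and narrow blurred step, the answer within the family (2) is one point when $1<\alpha<2$. When $\alpha>2$ and the profile is generic, it is a Cantor set.

Several questions remain open. We have not settled the logarithmic case $\alpha=2$. For nongeneric profiles and bounded potentials, we have proved that $S$ is uncountable, but not that the iterates converge. Theorem 4 gives no rate of growth for the number of edges. Finally, curved edges and imaging operators other than the identity will need other arguments, since ours rely on (4).

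## Appendix A: Proof of Theorem 1

*Lemma 1:*

1) If $v_{n+1}\to v$ uniformly along a subsequence, then, along it, $u_n$ is equi-integrable on compact subsets of $\{v\ne0\}$.

2) If $\varphi$ is bounded and $p$ is continuous, then for each $\eta>0$ the functions $u_n\mathbf 1_{\{|f_{n+1}-p|\ge\eta\}}$ are equi-integrable on $[0,1]$.

*Proof:* If $|v_{n+1}|\ge c>0$ on a set $E$, then (4) and (6) give $\int_E|u_n|\le\beta V+|E|\gamma(\beta c)$. Choosing $\beta$ small, and then $|E|$ small, proves 1).

For 2), note that $v_{n+1}'=f_{n+1}-p$ is continuous, with variation at most $2V$. So at most $1+4V/\eta$ components of $\{|v_{n+1}'|>\eta/2\}$ meet $\{|v_{n+1}'|\ge\eta\}$. On each of them, $|v_{n+1}(x)|\ge\eta|x-y|/2$, where $y$ minimizes $|v_{n+1}|$ on the closure of the component. For $E\subset\{|v'_{n+1}|\ge\eta\}$, inequality (6) gives

$$\int_E|u_n|\le\beta V+2\Big(1+\frac{4V}\eta\Big)\int_0^{|E|}\gamma(\beta\eta s/2)\,ds .$$

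Since $\gamma$ is integrable, we conclude as before. ∎

Now let $f_n\to f$, so that $v_n\to v=\int_0^x(f-p)$ uniformly. By Lemma 1.1, on $\{v\ne0\}$ the function $f$ is continuous and $f_n\to f$ locally uniformly. Thus $v(x_0)=0$ at a jump point $x_0$.

Suppose that neither one-sided limit equals $p(x_0)$. Choose $\eta>0$ such that $|f(x_0\pm)-p(x_0)|$ and $|f(x_0+)-f(x_0-)|$ all exceed $4\eta$. For an interval $U=[x_0-\rho,x_0+\rho]$, put

$$A_n=\{x\in U:\ |f_n(x)-p(x)|\le\eta\}.$$

For $\rho$ small, the following properties hold.

- On each side of $x_0$ in $U$, $f-p$ has constant sign and $|f-p|\ge4\eta$.
- We have $|f(x_0+\rho)-f(x_0-\rho)|\ge4\eta$, and $p$ oscillates by at most $\eta$ on $U$.
- By Lemma 1.2, $\int_{U\setminus A_{n+1}}|u_n|<\eta$ for every $n$.

The first property gives $v\ne0$ on $U\setminus\{x_0\}$. Hence $f_n\to f$ locally uniformly there, and $A_n$ eventually lies in any neighborhood of $x_0$.

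By the third property, *$A_{n+1}$ meets every open subinterval of $U$ across which $f_n$ changes by at least $\eta$*. For large $n$, this applies to the interior of $U$, so $A_{n+1}\ne\emptyset$.

For large $n$, we also have $|f_n-p|\ge3\eta$ at both endpoints of $U$. Thus $f_n$ changes by at least $\eta$ between any point of $A_n$ and either endpoint. It follows that

$$\min A_{n+1}<\min A_n\le\max A_n<\max A_{n+1}$$

for all large $n$. This is incompatible with $A_n$ shrinking to $x_0$. ∎

## Appendix B: Proof of Theorem 2

*Lemma 2:* Let $p$ be continuous and strictly increasing, and let $f$ be bounded and nondecreasing. Suppose that $v\ge0$, $v'=f-p$, and $df\le r(\tau)v\,dx$ on $(x_1,x_2)$. Then $v(x_1)=0$ implies $f(x_1+)>p(x_1)$, and $v(x_2)=0$ implies $f(x_2-)<p(x_2)$. Moreover, $v>0$ on $(x_1,x_2)$.

*Proof:* Suppose that $v(x_1)=0$ and $f(x_1+)\le p(x_1)$. Then $v'(x)<r(\tau)\int_{x_1}^xv$ on $(x_1,x_2)$. Gronwall's inequality gives $v=0$, which contradicts the strict inequality. The second claim is symmetric. At an interior zero both claims would apply, although $f$ is continuous there. ∎

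Let $\Omega$ be the set of cluster points of $(v_n)$ in $C[0,1]$. It is compact, and it is connected by (5). Each $v\in\Omega$ corresponds to a cluster point $f=p+v'$ of $(f_n)$.

*1) The equation at a cluster point.* Since $S$ is null, $|\{u_n>\tau\}|\to0$. By (5), along the relevant subsequence, $u_n\to\sigma^{-1}(v)$ in measure. Lemma 1.1 then gives

$$df=\sigma^{-1}(v)\,dx\quad\text{on }\{v>0\}. \tag{B1}$$

*2) A dense set without zeros.* The sets $F_m=\{x\in(0,1): u_n(x)\le\tau\ \forall n\ge m\}$ are relatively closed and cover $(0,1)\setminus S$. Since $S$ is meager, Baire's theorem shows that $O=\bigcup_m\operatorname{int}F_m$ is dense. On $F_m$, we have $u_{n+1}\le r(\tau)v_{n+1}$ for $n\ge m$. By Lemma 2, every $v\in\Omega$ is positive on $O$.

Also, $v_n\le V\min(x,1-x)$ and $r(\tau)\bar\sigma=\tau$. By induction in (3),

$$x\text{ is never marked if }\min(x,1-x)\le\bar\sigma/V. \tag{B2}$$

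*3) Convergence.* Fix $x\in O$. For $v\in\Omega$, let $\ell(v)$ be the largest zero of $v$ in $[0,x]$. We claim that $\ell$ is continuous on $\Omega$.

Let $v^k\to v$ and $\ell(v^k)\to\ell'$. Then $v(\ell')=0$, so $\ell'\le\ell(v)$. Passing to the limit in (B1) gives $df\le r(\tau)v\,dx$ on $(\ell',x)$. By Lemma 2, $v>0$ there, so $\ell'=\ell(v)$.

The values of $\ell$ lie in $[0,1]\setminus O$, which contains no interval. Since $\Omega$ is connected, $\ell$ is constant. The same holds for the first zero to the right of $x$. As $O$ is dense, all $v\in\Omega$ have the same components of $\{v>0\}$.

On each component, $v''=\sigma^{-1}(v)-p'$ with zero boundary values. The solution is unique because $\sigma^{-1}$ is increasing. Thus $\Omega$ is a single point $v$, and $f_n\to f$ in $L^2$.

*4) Identification of $K$.* Let $x\in(0,1)$ and $v(x)=0$. For large $n$, we have $v_n<\bar\sigma$ on a fixed neighborhood of $x$. If $u_n(x)\le\tau$ for one such $n$, then $u_{n+1}<\tau$ near $x$, and this persists at all later steps. This would put $x$ in $O$, which is impossible. So $u_n(x)>\tau$ for all large $n$, and $r(u_n(x))>\tau/v_{n+1}(x)\to\infty$. Hence $x\in K$.

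Conversely, let $v(x)>0$, so that $v_n\ge c>0$ near $x$ for large $n$. Choose $t_0\ge\tau$ with $\sigma(t_0)\le c/2$. Near $x$, the inequality $u_n\ge t_0$ implies $u_{n+1}\ge2u_n$. If $x\in K$, then $u_n\to\infty$ on a neighborhood of $x$, contradicting (4).

Thus $K$ is the zero set of $v$ in $(0,1)$. It is compact by (B2), and null because $K\subset S$. With (B1), this proves part 1).

*5) Jumps.* At any $x\in K$, we have $f(x-)\le p(x)\le f(x+)$, since $v\ge0$ and $v(x)=0$. By Lemma 2, the inequality is strict on a side where $x$ bounds a component. This proves part 2). If $\varphi$ is bounded, Theorem 1 excludes isolated points. A nonempty compact null set without isolated points is a Cantor set, which proves part 3). ∎

## Appendix C: Proof of Theorem 3, Part 1

*1) The exact step.* Let $p=p_0=h\mathbf 1_{(\xi,1]}$. We show that $J(f_n)\to0$.

Since $0\le f_n\le h$, each $v_n$ is nondecreasing on $[0,\xi]$ and nonincreasing on $[\xi,1]$. By induction in (3), so is $u_n$. In particular, $u_n\le h/|x-\xi|$. By Helly's theorem, any subsequence has a further subsequence along which $f_n\to f$, $v_n\to v$, and $u_n\to u$ pointwise off $\xi$. On each side of $\xi$ we have $f'=u$, and (5) gives $\sigma(u)=v$ almost everywhere.

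Suppose that $u(x)>\tau$ for some $x<\xi$. On $(x,\xi)$, the function $v=\sigma(u)$ is then nonincreasing, whereas $v'\ge0$ and $v''=u>0$. This is impossible. The other side is symmetric, so $u\le\tau$.

If $v(\xi)>0$, then $f$ is continuous at $\xi$ by Lemma 1.1, and hence $\tau$-Lipschitz. From $v(\xi)=\int_0^\xi f=\int_\xi^1(h-f)\le\bar\sigma$, we get

$$f(\xi)\le\frac{\bar\sigma}\xi+\frac{\tau\xi}2,\qquad h-f(\xi)\le\frac{\bar\sigma}{1-\xi}+\frac{\tau(1-\xi)}2 .$$

The sum of these inequalities contradicts (7). So $v(\xi)=0$, whence $v=0$ and $f=p_0$.

Thus $f_n\to p_0$, and $\int_{|x-\xi|>\rho}u_n\to0$ for every $\rho>0$. We have $\varphi(t)\le2\bar\sigma t$, and for every $\beta>0$ also $\varphi(t)\le\beta t+C_\beta$. Hence $\limsup\int\varphi(u_n)\le\beta h+2\rho C_\beta$. Letting $\rho\to0$ and then $\beta\to0$ gives $J(f_n)\to0$.

*2) The blurred step.* For fixed $n$, as $\varepsilon\to0$, the functions $f_n,u_n,v_n$ converge uniformly to those of the exact step. This follows by induction from the compactness given by (4) and the uniqueness of the solution of (3).

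The energy decreases along the iterations. Therefore, for each $\theta\in(0,\bar\sigma)$, there is $m\ge1$ such that, for all small $\varepsilon$,

$$J(f_n)<\theta^2,\quad\text{hence}\quad \|v_n\|_\infty\le\|f_n-p\|_2<\theta\qquad(n\ge m). \tag{C1}$$

We always take $\theta$ smaller than half the $L^2$ distance from $p_0$ to the $\tau$-Lipschitz functions. Then, for small $\varepsilon$, ARTUR cannot converge to a segmentation along the empty set. Part 1) now follows from Theorem 2: if $S$ were countable, $K$ would be empty. ∎

We record a consequence of (C1). Define $T>\tau$ by $r(T)=\tau/\theta$, so that $T\to\infty$ as $\theta\to0$. For $n\ge m$, the inequality $u_{n+1}\ge\tau$ implies $u_n\ge T$. Hence the compact sets $H_n=\{u_n\ge T\}$ satisfy

$$H_{n+1}\subset\{u_{n+1}\ge\tau\}\subset H_n\quad(n\ge m),\qquad S=\bigcap_{n\ge m}H_n. \tag{C2}$$

In particular, $S$ is a compact subset of $(0,1)$.

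## Appendix D: Proof of Theorem 3, Part 2

Let $\varphi=\varphi_\alpha$. For $n\ge1$, the functions $u_n$ and $v_n$ are positive and $C^2$ on $(0,1)$. Put

$$z_n=\log u_n,\qquad y_n=\frac{v_n'}{v_n}=\frac{f_n-p}{v_n},\qquad a_n=\frac{\alpha u_n^2}{1+u_n^2},\qquad d_n=\frac{2\alpha u_n^2}{(1+u_n^2)^2}.$$

Here $a_n$ and $d_n$ are the first two derivatives of $z\mapsto\log r(e^z)$ at $z_n$, and $a_n>1$ exactly when $u_n>\tau$. With the convention $a_0=d_0=z_0'=z_0''=0$, equation (3) gives

$$y_{n+1}'=r(u_n)-y_{n+1}^2-p'/v_{n+1}, \tag{D1}$$

$$z_{n+1}'=a_nz_n'+y_{n+1}, \tag{D2}$$

$$z_{n+1}''=a_nz_n''+d_nz_n'^2+y_{n+1}'. \tag{D3}$$

We write $\Pi_n=a_1\cdots a_{n-1}$, with $\Pi_1=1$.

By Theorem 2 and Appendix C, it suffices to prove that the compact set $S$ is null. Suppose that $|S|>0$. On $S$, we have $a_n\ge\mu$ for $n\ge m$, where $\mu=\alpha T^2/(1+T^2)>1$.

Let $\mathcal M$ be the uncentered maximal operator. Its weak $(1,1)$ inequality and (4) give $|\{\mathcal Mu_n>An^2\}|\le Ch/(An^2)$. For $A$ large, the set

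$$E=\{x\in S:\ \mathcal Mu_n(x)\le An^2\ \ \forall n\ge m\}$$

therefore has positive measure. We keep only its density points, so that $E$ has no isolated point. On $E$, for $n\ge m$, we have $T\le u_n\le An^2$, and $f_n$ is $An^2$-Lipschitz.

Call a sequence of functions on $E$ *tame* if its supremum norms and Lipschitz constants grow at most polynomially in $n$. Sums and products of tame sequences are tame. The finitely many indices $n\le m$ cause no difficulty below, because the functions concerned are $C^1$ on $(0,1)$.

On $E$, we have $v_{n+1}=u_{n+1}/r(u_n)\ge T/r(An^2)$ for $n\ge m$. So $1/v_n$, $\log v_n$, and $y_n$ are tame. Let $\Delta$ denote the difference between the values at two points of $E$. By (3), for $n\ge m$,

$$|\Delta z_n|\le\mu^{-1}\big(|\Delta z_{n+1}|+|\Delta\log v_{n+1}|\big).$$

We iterate this inequality and use $z_n=O(\log n)$. It follows that $z_n$ is tame, and so are $a_n$, $d_n$, and $r(u_n)$.

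Since $E$ has no isolated point, $|z_n'|$ is bounded on $E$ by the Lipschitz constant of $z_n|_E$. Thus (D2) can be solved backward:

$$z_n'=-\sum_{j>n}\frac{y_j}{a_n\cdots a_{j-1}}\qquad\text{on }E .$$

The denominators grow geometrically, so $z_n'$ is tame. Again because $E$ has no isolated point, $z_n''$ grows at most polynomially on $E$.

The sequence $k_j=d_{j-1}z_{j-1}'^2+r(u_{j-1})-y_j^2$ is tame. By (D1) and (D3),

$$\frac{z_n''}{\Pi_n}=\sum_{j=1}^n\frac{k_j-p'/v_j}{\Pi_j}.$$

On $E$, we have $\Pi_n\ge c\mu^n$, so the left side tends to zero. Therefore

$$p'\,\sum_{j\ge1}\frac1{v_j\Pi_j}=\sum_{j\ge1}\frac{k_j}{\Pi_j}\qquad\text{on }E.$$

Both series are bounded and Lipschitz on $E$, and the first is at least $1/h$. Hence $p'$ is Lipschitz on $E$. This contradicts the genericity of $\Theta$. ∎

## Appendix E: Proof of Theorem 3, Part 3

Let $1<\alpha<2$. We use (D1)–(D3). Put $\kappa=(\alpha-1)/2$, and fix $\mu$ with $\alpha^{\alpha/2}<\mu<\alpha$. As $u_n\to\infty$, we have $a_n\to\alpha>1+\kappa$ and $d_n\to0$. So we can choose $\theta$ in (C1) so small that

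$$a_n\ge\mu,\qquad \frac{\kappa a_n^2}{1+\kappa}\ge\kappa a_n+d_n\qquad\text{on }H_n. \tag{E1}$$

The positive constants $c,C$ below do not depend on $n$ or on the small number $\varepsilon$. Let $\zeta=\bar\sigma/h$, $Z=[\zeta/2,1-\zeta/2]$, and $U_n=\max u_n$. By (B2), all marked points lie in $[\zeta,1-\zeta]$, and by (7) this interval contains $\xi$ in its interior.

*1) A first growth bound.* Let $R=\int_0^1r(u_n)$. By (2) and (4), $R\le C(1+U_n)^{\alpha-1}$. By (D1), $y=y_{n+1}$ satisfies

$$y(t)\ge y(x)-R+\int_t^xy^2\qquad(t<x).$$

If $y(x)-R>1/x$, the right side blows up at some $t>0$, which is impossible. The symmetric argument gives $y(x)\ge-R-1/(1-x)$. Hence

$$R\le Q_n,\qquad |y_{n+1}|\le Q_n\text{ on }Z,\qquad\text{where } Q_n=C(1+U_n)^{\alpha-1}\ge1. \tag{E2}$$

Let $B_n=1+\max_Z|z_n'|$. If $U_n>\tau$, then $u_n\ge U_n/e$ on an interval of length $\min(\zeta/2,1/B_n)$. So (4) gives $U_n\le CB_n$. By (D2), $B_{n+1}\le\alpha B_n+CB_n^{\alpha-1}$. For $D_n=1+\alpha^{-n}B_n$, this implies

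$$D_{n+1}\le D_n\big(1+C\alpha^{-(2-\alpha)n}\big). \tag{E3}$$

Since $\alpha<2$, the sequence $D_n$ is bounded. Thus

$$U_n\le C\alpha^n,\qquad Q_n\le C\alpha^{(\alpha-1)n}. \tag{E4}$$

*2) Localization.* Let $n>m$ and $x\in H_{n-1}$. By (D2),

$$\frac{z_n'}{\Pi_n}=\sum_{j=1}^n\frac{f_j-p}{v_j\Pi_j}.$$

For $j\le n$, we have $\Pi_j\ge c\mu^j$. This follows from (E1) and from the convergence of $u_1,\dots,u_m$, as $\varepsilon\to0$, to functions that are positive on $Z$.

For the exact step, $0<f_1<h$ on $[0,1]$ by the strong maximum principle. So there is $\eta>0$ with $2\eta\le f_1\le h-2\eta$ for small $\varepsilon$. Since $\alpha^{\alpha-1}<\mu$, (E2) and (E4) let us fix $k$ such that the terms with $j>k$ contribute at most $\eta/(4h)$ in modulus.

Suppose that $p(x)\le\eta'\le\eta$. The first term is at least $\eta/h$. Since $f_j\ge0$, the terms with $2\le j\le k$ add up to at least $-C\eta'$. Fixing $\eta'$ small gives $z_n'(x)\ge c\mu^n$. Symmetrically, $z_n'(x)\le-c\mu^n$ if $p(x)\ge h-\eta'$.

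Choose $L$ with $h\Theta(-L)\le\eta'$ and $h\Theta(L)\ge h-\eta'$, and put $Y=[\xi-L\varepsilon,\xi+L\varepsilon]$. If $n>m$ and $U_n\ge T$, the maximum of $u_n$ is thus attained in $Y$.

Starting from a point of $H_n\setminus Y$ and moving toward $Y$, we remain in $H_n$, and $z_n$ increases at rate at least $c\mu^n$. By (E4), the distance to $Y$ is at most $Cn\mu^{-n}$. Therefore $S\subset Y$.

*3) A better growth bound.* On $Y'=[\xi-(L+1)\varepsilon,\xi+(L+1)\varepsilon]$, we have $c/\varepsilon\le p'\le C/\varepsilon$. Each $x\in Y'$ lies in an interval $I\subset Y'$ of length $\min(\varepsilon,1/Q_n)$. By (E2), $v_{n+1}\le e\,v_{n+1}(x)$ on $I$. By (D1) and (E2), $\int_Ip'/v_{n+1}\le3Q_n$. Hence

$$p'/v_{n+1}\le C(Q_n/\varepsilon+Q_n^2)\quad\text{on }Y'.$$

Let $M_n=\max_{Y'}(-z_n'')_+$. Equations (D1) and (D3) give

$$M_{n+1}\le\alpha M_n+C(Q_n/\varepsilon+Q_n^2).$$

If $n>m$ and $U_n\ge T$, then $u_n\ge U_n/e$ on an interval of length $\min(\varepsilon,M_n^{-1/2})$ next to its maximum. So $U_n\le C(1/\varepsilon+M_n^{1/2})$. We combine this with (E4) and $\min(\alpha^n,1/\varepsilon)\le(\alpha^n/\varepsilon)^{1/2}$ to obtain

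$$1+U_n\le C(\alpha^n/\varepsilon+M_n)^{1/2}.$$

This bound is immediate when $n\le m$ or $U_n<T$. Consequently,

$$M_{n+1}\le\alpha M_n+C\alpha^{(\alpha-1)n}/\varepsilon+C(\alpha^n/\varepsilon+M_n)^{\alpha-1}.$$

So $D_n=1+\varepsilon\alpha^{-n}M_n$ also satisfies (E3), and is bounded. We conclude that

$$r(u_n)\le C(\alpha^n/\varepsilon)^{\alpha/2}. \tag{E5}$$

*4) Convexity.* Put $q_n=\kappa z_n'^2-z_n''$, so that $(u_n^{-\kappa})''=\kappa q_nu_n^{-\kappa}$. By (D1)–(D3),

$$q_{n+1}=a_nq_n-r(u_n)+\frac{p'}{v_{n+1}}+\Big[\kappa(a_nz_n'+y_{n+1})^2+y_{n+1}^2-(\kappa a_n+d_n)z_n'^2\Big].$$

For all real $s$ and $y$, we have $\kappa(s+y)^2+y^2\ge\kappa s^2/(1+\kappa)$. By (E1), the bracket is nonnegative on $H_n$. Hence $q_{n+1}\ge a_nq_n-r(u_n)$ there.

For the first $m$ steps, (D1) and (D3) give $z_{n+1}''\le a_nz_n''+C-c/\varepsilon$ on $Y$. Thus $q_m\ge c/\varepsilon$ on $Y$ for small $\varepsilon$. By induction and (E5), on $H_n\cap Y$ with $n\ge m$,

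$$q_{n+1}\ge\mu^{n+1-m}\Big(\frac c\varepsilon-\frac C{\varepsilon^{\alpha/2}}\sum_{j\ge m}\frac{\alpha^{j\alpha/2}}{\mu^{j+1-m}}\Big)\ge c'\mu^n .$$

The last inequality holds for small $\varepsilon$, because the series converges and $\alpha/2<1$.

The function $u_m^{-\kappa}$ is convex on $Y$, so $H_m\cap Y$ is an interval. If $H_n\cap Y$ is an interval, then $u_{n+1}^{-\kappa}$ is convex on it, so $H_{n+1}\cap Y$ is an interval too. Hence $S$ is an interval, possibly empty or a single point.

Suppose that $S$ has positive length. On $S$, the function $w=u_{n+1}^{-\kappa}$ satisfies $w''\ge\kappa c'\mu^nw$. Therefore

$$\frac{\max_Sw}{\min_Sw}\ge\cosh\Big(\tfrac12|S|\sqrt{\kappa c'\mu^n}\Big).$$

But this ratio is at most $(U_{n+1}/T)^\kappa\le C\alpha^{\kappa n}$, a contradiction for large $n$.

So $S$ has at most one point, and Theorem 2 applies. By Appendix C, $K\ne\emptyset$. Thus $K=S=\{x_*\}$, with $x_*\in Y$. ∎

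## Appendix F: Proof of Theorem 4

We regard the discrete iterates $f_n^N$ as step functions. Put $v_n^N=\int_0^x(f_n^N-p)$ and $\nu_N=\frac1N\sum_{i=1}^{N-1}\delta_{i/N}$. Define $u_n^N$ on $[0,1]$ by $u_0^N=0$ and the recursion (3). The discrete normal equations then say that

$$df_n^N=u_n^N\,d\nu_N,\qquad v_n^N(0)=v_n^N(1)=0.$$

By the discrete maximum principle, $f_n^N$ is nondecreasing with values in $[0,h]$, and $v_n^N\ge0$ at the nodes. Since $v_n^N$ is concave between nodes, it is nonnegative everywhere.

For fixed $n$, we have $u_n^N\to u_n$ and $v_n^N\to v_n$ uniformly as $N\to\infty$. This follows by induction from Helly's theorem, the weak convergence of $\nu_N$, and uniqueness in (3). In particular, $J_N(f_m^N)<\theta^2$ for large $N$. Then $v_n^N<\theta$ at all nodes for all $n\ge m$, so the set of marked links decreases from step $m$ on.

Let $x_0\in U\cap K$. Since $S$ is compact and null, we can choose $x_1<x_2<x_0<x_3<x_4$ in $U$ such that $[x_1,x_2]\cup[x_3,x_4]$ misses $S$.

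We claim that some $\eta>0$ has the following property for all large $N$. Let $f:[0,1]\to[0,h]$ be nondecreasing, with $v=\int_0^x(f-p)\ge0$. Suppose that

$$df\le r(\tau)\,v\,d\nu_N+\omega\quad\text{on }(x_1,x_4),$$

where $\omega$ is a positive measure of mass less than $\eta$. Then $v>\eta$ on $[x_2,x_3]$. Indeed, counterexamples with $\eta\to0$ and $N\to\infty$ would have a limit that contradicts Lemma 2.

Choose $t_0>\tau$ with $2h\sigma(t_0)\le\eta^2$. Choose a finite union $W'\subset W$ of open intervals that contains $S$, misses $[x_1,x_2]\cup[x_3,x_4]$, and has length less than $\eta/(4t_0)$. For large $N$, we have $\nu_N(W')\le\eta/(2t_0)$.

By (C2) and $x_0\in K$, there is $n_0>m$ such that $u_{n_0-1}<\tau$ outside $W'$ and $v_{n_0}(x_0)<\eta$. Both facts hold on the grid for large $N$. Thus all marked links lie in $W'$ at all steps $n\ge n_0-1$, which proves the first assertion.

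Suppose now that $n\ge n_0$ and $\min_{[x_2,x_3]}v_n^N\le\eta$, as is the case for $n=n_0$. At nodes outside $W'$, we have $u_n^N\le r(\tau)v_n^N$. By the claim, the nodes of $W'\cap[x_2,x_3]$ carry mass at least $\eta$ of $df_n^N$.

Among these nodes, those with $u_n^N\le t_0$ carry at most $\eta/2$. The others are marked and carry at least $\eta/2$. At each of them, $r(u_n^N)\ge u_n^N/\sigma(t_0)$. Hence

$$h\ge\int r(u_n^N)\,v_{n+1}^N\,d\nu_N\ge\frac{\eta}{2\sigma(t_0)}\min_{[x_2,x_3]}v_{n+1}^N .$$

This gives $\min_{[x_2,x_3]}v_{n+1}^N\le\eta$. By induction, the second assertion holds for all $n\ge n_0$, with $c=\eta/2$. ∎
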